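# Leave-Three-Folds-Out Inference for Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clustered data and many covariates, exact inference on a quadratic form of regression coefficients relies on a variance estimator that leaves out every triple of clusters in turn. This paper asks whether the clusters can instead be pooled into a small number of folds, any three of which can be left out. We show that they always can. If a design remains well conditioned after any $k$ clusters are deleted, then there are $k$ partitions of the clusters such that it remains well conditioned after one fold from each partition is deleted. The number of folds is proportional to the largest cluster size, an order that cannot be improved. It does not depend on the sample size or the number of covariates. The case $k=1$ with independent observations is the Kadison–Singer theorem. We use the folds to construct a variance estimator that is exactly unbiased and consistent, and that takes a bounded number of regressions when cluster sizes are bounded. With a polylogarithmic number of regressions, suitable folds can also be found.

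**Keywords:** Sample splitting, leave-out estimation, many covariates, clustered data, paving

**JEL codes:** C12, C13, C55

## 1 Introduction

Consider two linear regressions that share a nonrandom design,

$$
Y_g=W_g\gamma+U_g,\qquad X_g=W_g\pi+V_g,\qquad g=1,\dots,G. \tag{1.1}
$$

The errors have mean zero and are independent across the $G$ clusters, but their dependence within a cluster is unrestricted. The number of covariates $d$ may be proportional to the sample size $n$. The target is

$$
\theta=\pi'A_0\gamma
$$

for a known matrix $A_0$. Variance components in worker–firm models, instrumental variables regressions with many judges, and tests of many restrictions all lead to targets of this form.

Kolesár, Min, Wang and Zhang (2026), henceforth KMWZ, prove that an unbiased leave-one-cluster-out estimator of $\theta$ is asymptotically normal. They give two estimators of its variance. Their leave-three-clusters-out (L3CO) estimator is unbiased and consistent, but it requires a separate leave-out calculation for each of order $G^3$ triples. Their leave-two-clusters-out estimator loops only over pairs, but it is conservative in general. In a large dataset, one must therefore choose between exactness and feasibility. KMWZ also explain, in their Remark 4.5, that splitting the sample in two does not help, because it misses the triples that straddle the split.

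Every triple would be covered if the clusters were pooled into $K$ folds and three *folds* were left out at a time. The difficulty is identification. The assumptions of KMWZ say that the regression survives the loss of three clusters, while three folds may hold a fixed fraction of the sample. Randomly drawn folds can fail unless $K$ is of order $n$. How many folds are needed if they are chosen well?

This paper makes three contributions. First, we answer this question. Let $n_G$ be the largest cluster size. Whenever the design condition for L3CO holds, there are three partitions into $O(n_G)$ folds such that one fold from each can be left out simultaneously. No further restriction on leverage is needed, and the order $n_G$ is optimal. The same holds with any number in place of three.

Second, we give a randomized algorithm that finds somewhat finer folds from $(n_G\log n)^{O(1)}$ regressions, with no loop over all pairs of clusters.

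Third, we construct a leave-three-folds-out (L3FO) variance estimator from $O(K^3)$ regressions. It is exactly unbiased, and our bound on its mean squared error does not depend on $K$. With bounded cluster sizes, it is consistent under the same conditions as the L3CO estimator. In the leading scenario of KMWZ with growing clusters, it is consistent when $n_G^3=o(n)$ under arbitrary within-cluster dependence, where their result requires $n_G^5=o(n)$.

These results draw on two literatures. The first concerns leave-out inference. Kline, Saggio and Sølvsten (2020) introduced the point estimator. They estimate its variance by constructing two independent predictors for each observation, with a conservative adjustment where the construction fails. Leave-three-out variance estimation is due to Anatolyev and Sølvsten (2023), and our estimator follows the form that they and KMWZ use. Kline (2025) divides a two-way fixed effects sample into branches that each identify the parameters. We require only that the complement of three folds identify them, which is compatible with $d/n$ close to one.

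The second literature concerns matrix paving. Marcus, Spielman and Srivastava (2015) solved the Kadison–Singer problem. In regression terms, their theorem gives a bounded number of folds such that any *one* can be left out. Our proof uses its extension to matrices of arbitrary rank, due to Brändén (2018) and independently to M. Cohen. Ravichandran and Srivastava (2017) pave several matrices at once, with a number of folds linear in the number of matrices. Bownik (2024) obtains simultaneous partitions for infinitely many Bessel sequences under a summability condition.

Leaving out three folds requires paving one matrix for each choice of the other two deleted sets, and initially there are of order $G^2$ choices. The key step is to express all these matrices as short sums drawn from a single square-summable family. This expansion was suggested by the decomposition of L3CO projections in Lemma C.1 of KMWZ. To our knowledge, the resulting theorem on unions of folds is new even for independent observations.

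## 2 Setup

Cluster $g\in[G]=\{1,\dots,G\}$ has $n_g\le n_G$ observations. The stacked design $W\in\mathbb R^{n\times d}$ has full column rank, and we put $P=W(W'W)^{-1}W'$ and $M=I-P$. Subscripts $g,h$ denote cluster blocks. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The leave-out estimator is $\hat\theta=X'BY$, where

$$
B=A-M\operatorname{Bdiag}(M_{gg}^{-1}A_{gg}),\qquad A=W(W'W)^{-1}A_0(W'W)^{-1}W',
$$

and $\operatorname{Bdiag}$ forms a block diagonal matrix. Its variance is denoted by $\omega_n^2$. Our results on variance estimation use only the fact that $B_{gg}=0$ for all $g$.

For $S\subseteq[G]$, let $E_S$ be the diagonal matrix that selects the observations in the clusters in $S$, and write $E_g=E_{\{g\}}$. The *leverage* of $S$ is

$$
\lambda(S)=\|E_SPE_S\|=\|PE_SP\|=\max_{v\ne0}\frac{\|E_SWv\|^2}{\|Wv\|^2}.
$$

It is nondecreasing in $S$, and the regression can be run without $S$ exactly when $\lambda(S)<1$. In that case, the residuals from the fit without $S$ are produced by

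$$
R^S=I-(I-PE_SP)^{-1}P(I-E_S),\qquad\text{with}\qquad R^SW=0,\quad R^SE_S=E_S. \tag{2.1}
$$

Let $\lambda^{(k)}=\max_{|S|\le k}\lambda(S)$. The design conditions of KMWZ, their Assumptions 1.2 and 3.1, bound the diagonal blocks of $M_{SS}^{-1}$ for $|S|\le3$. They are therefore equivalent to $\lambda^{(3)}$ being bounded away from one.

A *split* is a partition of $[G]$, and its cells are *folds*. For splits $\mathcal F_1,\dots,\mathcal F_k$, define

$$
\lambda(\mathcal F_1,\dots,\mathcal F_k)=\max_{F_1\in\mathcal F_1,\dots,F_k\in\mathcal F_k}\lambda(F_1\cup\dots\cup F_k).
$$

Any $k$ clusters lie in one of these unions, so this quantity is at least $\lambda^{(k)}$. Equality holds when all folds are single clusters.

**Remark 2.1.** Random folds are inadequate even in simple designs. Suppose that $W$ consists of dummies for $n/4$ judges with four cases each, and that each case is a cluster. Then $\lambda(S)$ is the largest share of any judge's cases that lies in $S$, so $\lambda^{(3)}=3/4$. If two cases of one judge share a fold, then three folds can remove that judge entirely. Independent uniform assignment to $K$ folds avoids this with probability at most $(1-1/K)^{n/4}$, which tends to zero if $K=o(n)$.

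## 3 Existence and Construction of Folds

### 3.1 The Number of Folds

Our main result shows that the lower bound $\lambda^{(k)}$ can nearly be attained with few folds.

**Theorem 3.1.** *For every $k\ge1$ there is a constant $C_k$ with the following property. For every design, every clustering and every $\epsilon\in(0,1)$, there are splits $\mathcal F_1,\dots,\mathcal F_k$, each with at most $C_k\epsilon^{-4(k+1)}n_G$ folds, such that*

$$
\lambda(\mathcal F_1,\dots,\mathcal F_k)\le\lambda^{(k)}+\epsilon .
$$

The linear dependence on cluster size is needed even for identification.

**Proposition 3.1.** *For all $k,m\ge1$ there are arbitrarily large judge designs with $n_G=m$ and $\lambda^{(k)}=k/(k+1)$ in which $\lambda(\mathcal F_1,\dots,\mathcal F_k)=1$ unless each of the $k$ splits has more than $m$ folds.*

**Remark 3.1.** The common refinement of the splits in Theorem 3.1 is a single split with $O(n_G^k)$ folds, any $k$ of which have joint leverage at most $\lambda^{(k)}+\epsilon$. With bounded cluster sizes, one split with a bounded number of folds therefore suffices. We do not know whether a single split with $O(n_G)$ folds suffices when clusters grow. Three splits cost no more than one in our application, since either choice leads to order $K^3$ regressions.

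**Remark 3.2.** For $k=n_G=1$, the theorem includes the paving of projections with diagonal $1/2$. This is equivalent to a positive solution of the Kadison–Singer problem (Casazza, Edidin, Kalra and Paulsen, 2007), so any proof must use or reprove that solution. Our proof also covers any matrix $0\preceq P\preceq I$, with $\lambda(S)=\|E_SPE_S\|$: replace $P$ by $P^{1/2}$ in Appendix A.

### 3.2 Finding Folds

The proof of Theorem 3.1 handles a matrix for every $(k-1)$-tuple of clusters. Polynomial-time algorithms for Kadison–Singer partitions are now available (Jadbabaie, Saberi and Sra, 2026), but they would not make this construction cheaper than L3CO. The next result gives up the optimal number of folds in exchange for speed. Operations are counted in exact arithmetic.

**Theorem 3.2.** *Fix $k\ge1$ and $\epsilon\in(0,1)$, and let $n\ge3$. There is a randomized algorithm that runs $(n_G\log n)^{O(1)}$ regressions on $W$, performs $n(n_G\log n)^{O(1)}$ other operations, and returns a split $\mathcal F$ with $(n_G\log n)^{O(1)}$ folds. With probability at least $1-1/n$, every union of $k$ of its folds has leverage at most $\lambda^{(k)}+\epsilon$.*

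In both theorems the folds depend only on $W$ and the clustering. They can be reused across outcomes, matrices $A_0$ and null hypotheses.

## 4 Variance Estimator

### 4.1 Leave-three-folds-out Variance Estimator

It is convenient to stack the two regressions. Let

$$
Z=\begin{pmatrix}X\\Y\end{pmatrix},\qquad Q=\begin{pmatrix}0&B\\B'&0\end{pmatrix},\qquad \bar Z=\mathbb EZ,\qquad e=Z-\bar Z,\qquad\Omega=\mathbb Eee',\qquad H=Q\bar Z.
$$

Block $g$ now consists of the $2n_g$ coordinates of cluster $g$, and matrices such as $E_S$ and $R^S$ act separately on the two halves of $Z$. Since $\hat\theta=Z'QZ/2$ and $Q_{gg}=0$,

$$
\omega_n^2=H'\Omega H+\tfrac12\operatorname{tr}(Q\Omega Q\Omega). \tag{4.1}
$$

Fix splits with $\lambda(\mathcal F_1,\mathcal F_2,\mathcal F_3)<1$. One could simply insert leave-three-folds-out residuals in the L3CO formula. The error of that estimator, however, involves fold totals $QE_F\bar Z$ of the signal, and these can be large even when $H=0$. We use random signs to stop the signal from accumulating within folds.

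Draw independent uniform signs $r_g,s_g,t_g\in\{-1,1\}$, independently of the data. Let $D_r=\sum_gr_gE_g$, and define $D_s$ and $D_t$ likewise. For folds $(a,b,c)\in\mathcal F_1\times\mathcal F_2\times\mathcal F_3$, put $D_2=D_sE_{b\setminus a}$, $D_3=D_tE_{c\setminus a}$, and

$$
\begin{aligned}
L_0&=E_aR^a,\qquad L_2=-L_0D_2R^{a\cup b},\qquad L_3=-L_0D_3R^{a\cup c},\\
L_{23}&=-(L_3D_2+L_2D_3+L_0D_2D_3)R^{a\cup b\cup c}.
\end{aligned}
$$

For a triple of clusters $(g,h,j)\in a\times b\times c$, define the residual

$$
\hat e_g^{hj}=(L^{ghj}Z)_g,\qquad L^{ghj}=L_0+s_hL_2+t_jL_3+s_ht_jL_{23}.
$$

The term $L_0$ gives the ordinary residual from the fit without $a$. The other terms cancel the influence of clusters $h$ and $j$ on that fit. The L3FO estimator is

$$
\hat\omega^2_{n,\mathrm{L3FO}}=\hat v_1-\tfrac12\hat v_2,
$$

where

$$
\begin{aligned}
\hat v_1&=\sum_{g,h,j}\big(Z_h'Q_{hg}\hat e_g^{hj}\big)\big(Z_g'Q_{gj}Z_j\big),\\
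\hat v_2&=\sum_{g,h,j}r_h\big(Z_h'Q_{hg}\hat e_g^{hj}\big)\big(Z_g'[QD_rE_bR^{a\cup b}]_{gj}Z_j\big).
\end{aligned}
$$

In each summand, $a,b,c$ are the folds that contain $g,h,j$. The signs $r$ are used as in randomized trace estimation (Hutchinson, 1989). Section 4.2 shows how to evaluate both sums without looping over triples or pairs.

We scale $A_0$ so that $\|B\|=1$, and put $\kappa_n=\|B\|_F^2$ and $\zeta_n=\max_g\|H_g\|^2$.

**Assumption 1.** There are constants $c_0>0$ and $C_0<\infty$ such that:

1. Model (1.1) holds, with errors that have mean zero and are independent across clusters.
2. $\lambda^{(3)}\le1-2c_0$.
3. $\mathbb E\|Z_g\|^4\le C_0n_g^2$ for all $g$.

**Remark 4.1.** Part 2 is the design condition of KMWZ. Part 3 holds if the signals and the fourth moments of the individual errors are bounded, whatever the dependence within clusters. Up to constants, $\|H\|^2$, $\zeta_n$ and $\kappa_n$ are the quantities that KMWZ denote by $\mu_n^2+\tilde\mu_n^2$, $\zeta_{H,n}+\zeta_{\tilde H,n}$ and $\kappa_n$.

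**Theorem 4.1.** *Suppose Assumption 1 holds and $\lambda(\mathcal F_1,\mathcal F_2,\mathcal F_3)\le1-c_0$. Then $\mathbb E[\hat\omega^2_{n,\mathrm{L3FO}}\mid r,s,t]=\omega_n^2$, and*

$$
\mathbb E\big(\hat\omega^2_{n,\mathrm{L3FO}}-\omega_n^2\big)^2\le C\,n_G^2\,(n_G+\zeta_n)\big(\|H\|^2+\min\{n,\,n_G\kappa_n\}\big), \tag{4.2}
$$

*where $C$ depends only on $c_0$ and $C_0$.*

**Corollary 4.1.** *Suppose Assumption 1 holds and the right side of (4.2) is $o(\omega_n^4)$. Take the three splits from Theorem 3.1, or three copies of the split from Theorem 3.2, with $k=3$ and $\epsilon=c_0$. Then $\hat\omega^2_{n,\mathrm{L3FO}}/\omega_n^2\to1$ in probability. If Assumptions 1 and 2 of KMWZ also hold, then*

$$
(\hat\theta-\theta)\big/\big|\hat\omega^2_{n,\mathrm{L3FO}}\big|^{1/2}\rightsquigarrow\mathcal N(0,1).
$$

**Remark 4.2.** Suppose, as KMWZ do, that the eigenvalues of $\Omega$ are bounded away from zero. Then (4.1) gives $\omega_n^2\gtrsim\|H\|^2+\kappa_n$, and the rate condition can be compared with their Remark 4.3.

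*Bounded clusters.* It suffices that $1+\zeta_n=o(\|H\|^2+\kappa_n)$, which is their condition for the L3CO estimator.

*Growing clusters.* If $\kappa_n\asymp n$ and $\zeta_n\lesssim n_G$, it suffices that $n_G^3=o(n)$. They obtain this rate under weak dependence and $n_G^5=o(n)$ under strong dependence, in both cases with a further condition on the blocks of $P$.

The bound (4.2) does not exploit weak dependence or small leverage, so it does not improve on their conditions in every regime. Their conditions for asymptotic normality are unchanged.

### 4.2 Practical Guidance

Fix $(a,b,c)$ and $\sigma,\tau\in\{-1,1\}$. Let $b_\sigma=\{h\in b:s_h=\sigma\}$ and $c_\tau=\{j\in c:t_j=\tau\}$. All triples in $a\times b_\sigma\times c_\tau$ share the residual vector $\hat e=(L_0+\sigma L_2+\tau L_3+\sigma\tau L_{23})Z$. Their total contributions to $\hat v_1$ and $\hat v_2$ are

$$
\sum_{g\in a}\big[\hat e_g'(QE_{b_\sigma}Z)_g\big]\big[Z_g'(QE_{c_\tau}Z)_g\big]
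$$

and

$$
\sum_{g\in a}\big[\hat e_g'(QD_rE_{b_\sigma}Z)_g\big]\big[Z_g'(QD_rE_bR^{a\cup b}E_{c_\tau}Z)_g\big].
$$

With $K$ folds per split, the estimator thus takes $O(K^3)$ regressions, $O(K^3)$ products of $Q$ with a vector, and $O(K^3n)$ other operations. Such products are already needed to compute $\hat\theta$. If cluster sizes are bounded and the regressions and products take nearly linear time, then by Theorem 3.2 so does the whole variance calculation, including the search for folds.

These statements concern orders of growth. The constants in Section 3 are large, and we have not studied finite-sample performance. Theorem 4.1 does not depend on how the folds were obtained from the design, however. One may choose them heuristically, for example by spreading each judge's cases across folds, and then verify the leverage condition by computing one eigenvalue per triple of folds.

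# Appendix

We write $m=n_G$, and $\operatorname{off}(N)$ for the matrix $N$ with its diagonal cluster blocks set to zero. The constant $C_k$ depends only on $k$ and may change from line to line.

Given splits $\mathcal F_1,\dots,\mathcal F_p$, an *array* is a function $T(F_1,\dots,F_p)$ with square matrix values, where $F_i\in\mathcal F_i\cup\{\emptyset\}$. For $J\subseteq[p]$, let $T|_J$ be the array obtained by setting the arguments indexed by $J$ to $\emptyset$. Put $\delta_iT=T-T|_{\{i\}}$ and $\delta_J=\prod_{i\in J}\delta_i$. Let $|T|_J$ be the least nonnegative number such that

$$
\sum_{F_J}\|(\delta_JT)x\|^2\le|T|_J^2\,\|x\|^2
$$

for all vectors $x$ and all values of the remaining arguments. The sum runs over $F_J\in\prod_{i\in J}\mathcal F_i$. In particular, $|T|_\emptyset=\max\|T\|$. Lemma F.1 shows that these quantities behave well under products and inverses.

## A Proof of Theorem 3.1

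Let $\eta=\epsilon/k$. We prove the following claim: if one of $k$ given splits consists of single clusters, then it can be replaced by a split with at most $C_k\eta^{-4(k+1)}m$ folds while raising $\lambda(\mathcal F_1,\dots,\mathcal F_k)$ by at most $\eta$. The theorem follows by starting from $k$ splits into single clusters and applying the claim $k$ times.

Relabel so that $\mathcal F_k$ consists of single clusters. Let $p=k-1$ and $\ell=\lambda(\mathcal F_1,\dots,\mathcal F_k)$. With $S=F_1\cup\dots\cup F_p$, define the arrays

$$
T=(\ell+\eta)I-PE_SP\succeq\eta I,\qquad N=PT^{-1}P.
$$

For every $F\subseteq[G]$,

$$
\|E_FNE_F\|=\|T^{-1/2}PE_FPT^{-1/2}\|. \tag{A.1}
$$

**Step 1: Diagonal blocks.** Let $g\notin S$. Then $PE_SP+PE_gP\preceq\ell I$ by the definition of $\ell$. Hence $T\succeq\eta I+PE_gP\succeq(1+\eta)PE_gP$, and (A.1) gives

$$
\|N_{gg}\|\le(1+\eta)^{-1}\le1-\eta/2. \tag{A.2}
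$$

**Step 2: Off-diagonal blocks.** We have $|T^{-1}|_\emptyset\le1/\eta$, and Lemma F.1(iii) gives $|T|_J\le1$ for $J\neq\emptyset$. By Lemma F.1(ii) and induction on $|J|$,

$$
|N|_J\le|T^{-1}|_J\le C_k\eta^{-|J|-1}\le C_k\eta^{-k}.
$$

Let $N^{J,F_J}=(\delta_JN)|_{[p]\setminus J}$, a symmetric matrix that depends only on $J$ and $F_J$. Then

$$
N(F_1,\dots,F_p)=\sum_{J\subseteq[p]}N^{J,F_J},\qquad\sum_{J\subseteq[p]}\sum_{F_J}\big(N^{J,F_J}\big)^2\preceq\Lambda^2I,
$$

where $\Lambda=C_k\eta^{-k}\ge1$. Apply Lemma F.2 to the family $\{N^{J,F_J}/\Lambda\}$ with $\rho=\eta/(2^k\Lambda)$. It gives a split with at most $C_k\eta^{-4(k+1)}m$ folds such that, for each of its folds $F$ and all $F_1,\dots,F_p$,

$$
\|E_F\operatorname{off}(N)E_F\|\le2^p\Lambda\rho=\eta/2. \tag{A.3}
$$

**Step 3: Conclusion.** By (A.2) and (A.3), $\|E_{F\setminus S}NE_{F\setminus S}\|\le1$. By (A.1), this means $PE_{F\setminus S}P\preceq T$, or equivalently $\lambda(S\cup F)\le\ell+\eta$. This proves the claim. ∎

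## B Proof of Proposition 3.1

Take $m+1$ core clusters. For each pair of them, introduce a judge with $k+1$ cases: one in each member of the pair, and $k-1$ more that form clusters of size one. Each core cluster has $m$ observations. Let $W$ consist of the judge dummies, so that $\lambda(S)$ is the largest share of a judge's cases in $S$. Then $\lambda^{(k)}=k/(k+1)$.

If some split has at most $m$ folds, then one of its folds contains two core clusters. Their common judge has $k-1$ other cases, which can be covered by one fold from each of the other splits. The union of these folds has leverage one. Disjoint copies of the design make $n$ arbitrarily large. ∎

## C Proof of Theorem 3.2

Put $\tau=\epsilon/(6k\log n)$, $\tau_0=\tau/m$, $\ell=\lceil\log_2n\rceil$ and $q=\lceil16\ell/\tau_0^2\rceil$.

**Step 1: Locating large entries of $P$.** We use standard sketching devices (Charikar, Chen and Farach-Colton, 2004; Cormode and Muthukrishnan, 2005). Index the observations by strings of $\ell$ bits. Assign them independently and uniformly to $q$ buckets, and give them independent random signs. For each bucket, bit position and bit value, form the vector that equals the sign on the matching observations and zero elsewhere. Regress each of these vectors on $W$.

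The $i$th fitted value is a signed sum of entries of row $i$ of $P$. For each $i$ and each bucket, read off an index by choosing, at each position, the bit value with the larger absolute fitted value. If this is the index of an observation, add it to a list kept for $i$.

Suppose $|P_{ij}|\ge\tau_0$. Rows of $P$ have norm at most one. The other observations therefore contribute a term with mean square at most $1/q$ to each of the $2\ell$ sums for the bucket of $j$. By Chebyshev's inequality, all these terms are smaller than $\tau_0/2$ in absolute value with probability at least $1-8\ell/(q\tau_0^2)\ge1/2$. In that event, $j$ is read off. After $4\ell$ independent repetitions, each list has length at most $4q\ell$, and all pairs with $|P_{ij}|\ge\tau_0$ have been found except with probability $n^{-2}$. We argue on the event that they have.

Join two distinct clusters if they contain observations that appear on each other's lists. This graph has degrees at most $D=4mq\ell$. Write $P=P^0+P^1$, where $P^0$ keeps the diagonal blocks and the blocks of joined clusters. Then $\|P^1_{gh}\|\le m\tau_0=\tau$ for all $g,h$. Also $\|P^0\|\le D+1$, so $\|P^1\|\le D+2$.

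**Step 2: Controlling $P^0$.** Greedily color the clusters with at most $(D+1)^k$ colors so that clusters within graph distance $k$ receive different colors. Suppose $S$ uses at most $k$ colors. A connected set of $k+1$ clusters uses $k+1$ colors, so each component of the graph induced on $S$ has at most $k$ clusters. The matrix $E_SP^0E_S$ is block diagonal across these components. On each component it differs from $P$ by at most $k\tau$ in norm. Thus

$$
\|E_SP^0E_S\|\le\lambda^{(k)}+k\tau. \tag{C.1}
$$

**Step 3: Controlling $P^1$.** We use this consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose $A_i$ are independent $n\times n$ matrices with $0\preceq A_i\preceq\beta I$ and $\|\sum_i\mathbb EA_i\|\le\beta/8$. Then $\|\sum_iA_i\|\le5\beta\log n$ except with probability $n^{-4}$.

Let $K_0=\lceil8(D+2)^2/\tau^2\rceil$. If $K_0>n$, return the split into single clusters. Otherwise draw two independent splits, each by assigning the clusters independently and uniformly to $K_0$ cells.

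For a cluster $g$ and a cell $b$ of the second split, apply the inequality with $\beta=\tau^2$ to $\sum_{h\in b}E_gP^1E_hP^1E_g$. The mean of this sum has norm at most $(D+2)^2/K_0\le\tau^2/8$. Hence $\|E_gP^1E_b\|^2\le5\tau^2\log n$ for all $g$ and $b$, except with probability $n^{-2}$.

Condition on a second split with this property. For a cell $a$ of the first split, apply the inequality with $\beta=5\tau^2\log n$ to $\sum_{g\in a}E_bP^1E_gP^1E_b$, whose mean obeys the same bound. Hence $\|E_aP^1E_b\|\le5\tau\log n$ for all $a$ and $b$, except with probability $n^{-2}$.

Return the common refinement of the coloring and the two splits. It has at most $(D+1)^kK_0^2$ folds. If $S$ is a union of $k$ folds, then $\|E_SP^1E_S\|\le5k\tau\log n$, and (C.1) gives $\lambda(S)\le\lambda^{(k)}+\epsilon$. The total failure probability is at most $3n^{-2}\le1/n$. Step 1 runs $8q\ell^2$ regressions, and all other work takes $(m\log n)^{O(1)}$ operations per observation. ∎

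## D Proof of Theorem 4.1

Here $\lesssim$ hides constants that depend only on $c_0$ and $C_0$. We write $h\sim i$ if clusters $h$ and $i$ lie in the same fold of $\mathcal F_2$, allowing $h=i$. Put

$$
z_h=\|Z_h\|+\|\bar Z_h\|,\qquad q_h=\|QE_h\|\le1,\qquad\nu=\sum_hn_hq_h^2\le\min\{n,2m\kappa_n\}.
$$

It suffices to bound the mean squared error by a multiple of $m^2\mathcal B$, where $\mathcal B=(m+\zeta_n)(\|H\|^2+\nu)$.

We have $\|e_h\|\le z_h$, $\mathbb Ez_h^4\lesssim n_h^2$ and $\|\Omega\|\lesssim m$. Also $\sum_g\|Q_{gh}v\|^2\le q_h^2\|v\|^2$ for every $v$. Therefore, for any random vectors with $\|w_h\|\le2z_h$,

$$
\sum_{g,h}\mathbb E\big[\|Q_{gh}w_h\|^2(m+z_h^2)\big]\lesssim m\nu. \tag{D.1}
$$

For vectors $y_h$ and scalars $\alpha_h$ that do not depend on $r$,

$$
\mathbb E_r\Big\|\sum_{h\sim i}r_hr_iy_h\alpha_i\Big\|^2\le3\sum_h\|y_h\|^2\sum_i\alpha_i^2. \tag{D.2}
$$

This follows from the Cauchy–Schwarz inequality for the terms with $h=i$ and from orthogonality across unordered pairs for the rest.

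**Step 1: Decomposition and unbiasedness.** We first check that

$$
L^{ghj}\bar Z=0,\qquad(L^{ghj}-E_a)E_l=0\quad\text{for }l\in a\cup\{h,j\}. \tag{D.3}
$$

The first identity holds because every term of $L^{ghj}$ ends in some $R^S$. If $l\in a$, then $D_2E_l=D_3E_l=0$, and the second follows from (2.1). If $l=h\notin a$, then $D_2E_h=s_hE_h$, so $L_2E_h=-s_hL_0E_h$. Since $D_3$ commutes with $E_h$, we also get $(L_2D_3+L_0D_2D_3)E_h=0$, and hence $L_{23}E_h=-s_hL_3E_h$. Thus $L^{ghj}E_h=0$. The case $l=j\notin a$ is symmetric.

By (D.3), $\hat e_g^{hj}-e_g=((L^{ghj}-E_a)e)_g$ involves no errors from clusters $g,h,j$. Let $\Delta_1$ and $\Delta_2$ be the contributions of this difference to $\hat v_1$ and $\hat v_2$. In the remaining terms, sum over $j$ and use $R^{a\cup b}Z=e+(R^{a\cup b}-I)e$. This gives

$$
\hat v_1=O_1+\Delta_1,\qquad\hat v_2=O_2+\Delta_2+\Delta_3,
$$

where, with $x=QZ$,

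$$
O_1=\sum_g(e_g'x_g)(Z_g'x_g),\qquad O_2=\sum_g\sum_{h\sim i}r_hr_i(e_g'Q_{gh}Z_h)(Z_g'Q_{gi}e_i),
$$

and

$$
\Delta_3=\sum_{a,b}u_{ab}'E_b(R^{a\cup b}-I)e,\qquad u_{ab}=D_rQ\sum_{g\in a}\beta_{gb}E_gZ,\qquad\beta_{gb}=\sum_{h\in b}r_he_g'Q_{gh}Z_h.
$$

By (D.3) and (2.1), each of $\Delta_1,\Delta_2,\Delta_3$ has the form $\sum_le_l'\Psi_l$, where $\Psi_l$ does not depend on the data of cluster $l$. Each therefore has mean zero given the signs.

Let $N=Q\Omega Q$. Since $Q_{gg}=0$ and $\mathbb Ee_gZ_g'=\Omega_{gg}$, integrating the $g$th summand over the data of cluster $g$ turns $O_1$ and $O_2$ into

$$
\bar O_1=Z'NZ,\qquad\bar O_2=\sum_{h\sim i}r_hr_i\,e_i'N_{ih}Z_h.
$$

Given the signs, these have means $H'\Omega H+\operatorname{tr}(N\Omega)$ and $\operatorname{tr}(N\Omega)$. Unbiasedness now follows from (4.1).

**Step 2: Variances of $O_1$ and $O_2$.** Every summand in $O_1,O_2,\Delta_1,\Delta_2,\Delta_3$ involves at most four clusters and has degree at most two in each. It is thus square integrable, and Lemma F.3 applies conditionally on the signs. Because $x_g$ is independent of cluster $g$, Lemmas F.3 and F.4 give

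$$
\mathbb E(O_1-\bar O_1)^2\le4\sum_g\mathbb E(e_g'x_g)^2(Z_g'x_g)^2\le4\sum_g\mathbb Ez_g^4\sup_{\|v\|\le1}\mathbb E\big[\|x_g\|^2(v'x_g)^2\big]\lesssim m^2\mathcal B.
$$

Conditionally on clusters $g$ and $h$, the mean of $\sum_i(Z_g'Q_{gi}e_i)^2$ is $\lesssim z_g^2(m+z_h^2)$. Lemma F.3, (D.2) and (D.1) then give

$$
\mathbb E(O_2-\bar O_2)^2\lesssim\sum_{g\ne h}\mathbb Ez_g^4\;\mathbb E\big[\|Q_{gh}Z_h\|^2(m+z_h^2)\big]\lesssim m^3\nu.
$$

Next, $\|NE_h\|\lesssim mq_h$. Treating $i=h$ and $i\ne h$ separately, we find for both $w=e$ and $w=Z$ that

$$
\sum_{h,i}\mathbb E(e_i'N_{ih}w_h)^2\lesssim\sum_hm^2q_h^2\big(\mathbb Ez_h^4+m\,\mathbb Ez_h^2\big)\lesssim m^3\nu.
$$

In $e'Ne$ and in $\bar O_2$, terms belonging to different sets $\{h,i\}$ are uncorrelated, so both variances are $\lesssim m^3\nu$. The remaining random part of $\bar O_1$ is $2H'\Omega Qe$, whose variance is $\lesssim m^3\|H\|^2$. Hence $\operatorname{Var}O_1+\operatorname{Var}O_2\lesssim m^2\mathcal B$.

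**Step 3: Summing over folds.** By Lemma F.3,

$$
\mathbb E\Big(\sum_le_l'\Psi_l\Big)^2\le4\sum_l\mathbb E(e_l'\Psi_l)^2\lesssim m\,\mathbb E\|\Psi\|^2.
$$

It remains to prove $\mathbb E\|\Psi\|^2\lesssim m\mathcal B$ for each of $\Delta_1,\Delta_2,\Delta_3$.

Consider arrays in $(a,b,c)$. If $S$ is the union of some of these arguments, then $\|(I-PE_SP)^{-1}\|\le1/c_0$. By (2.1) and Lemma F.1, $|R^S|_J\lesssim1$ for every $J$. The same holds, uniformly in the signs, for any fixed sum of products of the arrays $R^S$, $E_S$ and the sign matrices.

If such an array $T$ vanishes whenever an argument indexed by $J$ is empty, then $T=\delta_JT$, so $\|\sum_{F_J}T'T\|\lesssim1$. Consequently, for arbitrary vectors $y_{F_J}$,

$$
\Big\|\sum_{F_J}T'y_{F_J}\Big\|^2\lesssim\sum_{F_J}\|y_{F_J}\|^2. \tag{D.4}
$$

This applies to $L_0-E_a$, $L_2$, $L_3$ and $L_{23}$, with sums over $a$, $(a,b)$, $(a,c)$ and $(a,b,c)$, respectively. Applying the same reasoning to $E_bR^{a\cup b}$, with a sum over $b$, shows that $T_a=\sum_bE_bR^{a\cup b}$ satisfies $\|T_a\|\lesssim1$.

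**Step 4: Bounds for $\Delta_1$ and $\Delta_2$.** In both cases $\Psi=\sum_{g,h,j}(L^{ghj}-E_a)'\xi_{ghj}$, where $\xi_{ghj}$ is supported on block $g$. That block equals

$$
Q_{gh}Z_h\,(Z_g'Q_{gj}Z_j)\qquad\text{or}\qquad r_hQ_{gh}Z_h\,\big(Z_g'[QD_rE_bR^{a\cup b}]_{gj}Z_j\big),
$$

respectively. Neither expression depends on $s$ or $t$. Apply (D.4) to each of the four terms of $L^{ghj}-E_a$, and then average over $s$ and $t$. Since different $g$ give disjoint supports,

$$
\begin{aligned}
\mathbb E_{s,t}\|\Psi\|^2&\lesssim\sum_g\Big[\Big\|\sum_{h,j}\xi_{ghj}\Big\|^2+\sum_h\Big\|\sum_j\xi_{ghj}\Big\|^2+\sum_j\Big\|\sum_h\xi_{ghj}\Big\|^2+\sum_{h,j}\|\xi_{ghj}\|^2\Big]\\
&=\sum_g\mathbb E_{s,t}\Big\|\sum_{h,j}(1+s_h)(1+t_j)\xi_{ghj}\Big\|^2.
\end{aligned} \tag{D.5}
$$

Let $\tilde Z=(I+D_s)Z$ and $\check Z=(I+D_t)Z$. Both have mean $\bar Z$, and they satisfy the hypotheses of Lemma F.4. For $\Delta_1$, (D.5) and that lemma give

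$$
\mathbb E\|\Psi\|^2\lesssim\sum_g\mathbb E\big[\|(Q\tilde Z)_g\|^2(Z_g'(Q\check Z)_g)^2\big]\lesssim m\mathcal B,
$$

because $Z_g$ is independent of the pair $((Q\tilde Z)_g,(Q\check Z)_g)$.

For $\Delta_2$, we use $T_a\bar Z=0$ to write the nonzero block of the inner sum in (D.5) as $\sum_{h\sim i}r_hr_iQ_{gh}\tilde Z_h\alpha_i$, where

$$
\alpha_i=v_i'(\check Z-\bar Z),\qquad v_i=T_a'E_iQE_gZ,\qquad\sum_i\|v_i\|^2\lesssim z_g^2.
$$

Conditionally on the data and signs of clusters $g$ and $h$, the mean of $\alpha_i^2$ is $\lesssim\|v_i\|^2(m+z_g^2+z_h^2)$. By (D.2) and (D.1),

$$
\mathbb E\|\Psi\|^2\lesssim\sum_{g\ne h}\mathbb E\big[\|Q_{gh}\tilde Z_h\|^2z_g^2(m+z_g^2+z_h^2)\big]\lesssim m^2\nu\le m\mathcal B.
$$

**Step 5: Bound for $\Delta_3$.** Write

$$
E_b(R^{a\cup b}-I)=E_b(R^b-I)+E_b(R^{a\cup b}-R^b).
$$

The first array on the right does not depend on $a$ and vanishes when $b$ is empty. The second vanishes when $a$ or $b$ is empty. By (D.4) and $\|Q\|=1$,

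$$
\|\Psi\|^2\lesssim\sum_b\Big\|\sum_au_{ab}\Big\|^2+\sum_{a,b}\|u_{ab}\|^2\le2\sum_{g,b}\beta_{gb}^2z_g^2.
$$

Since $\mathbb E_r\sum_b\beta_{gb}^2=\sum_h(e_g'Q_{gh}Z_h)^2$, (D.1) gives

$$
\mathbb E\|\Psi\|^2\lesssim\sum_{g\neq h}\mathbb Ez_g^4\;\mathbb E\|Q_{gh}Z_h\|^2\lesssim m^2\nu\le m\mathcal B.
$$

Steps 2–5 together prove (4.2). ∎

## E Proof of Corollary 4.1

The splits from Theorem 3.1 satisfy $\lambda(\mathcal F_1,\mathcal F_2,\mathcal F_3)\le1-c_0$. The split from Theorem 3.2 is independent of the data and signs, and it satisfies this inequality with probability tending to one. The estimator may be defined arbitrarily on the exceptional event. Conditionally on splits that satisfy the inequality, Theorem 4.1 and Chebyshev's inequality give ratio consistency.

Theorem 3.1 of KMWZ states that $(\hat\theta-\theta)/\omega_n\rightsquigarrow\mathcal N(0,1)$ under their Assumptions 1 and 2. Slutsky's lemma completes the proof. ∎

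## F Technical Lemmas

**Lemma F.1.** *For arrays $T,T_1,T_2$ and $J\subseteq[p]$:*

*(i) $|T_1T_2|_J\le\sum_{J_1\subseteq J}|T_1|_{J_1}|T_2|_{J\setminus J_1}$.*

*(ii) If all values of $T$ are invertible and $J\ne\emptyset$, then $|T^{-1}|_J\le|T^{-1}|_\emptyset\sum_{J_1\subsetneq J}|T^{-1}|_{J_1}|T|_{J\setminus J_1}$.*

*(iii) If $S=\bigcup_{i\in J_0}F_i$ for some $J_0\subseteq[p]$, then $|E_S|_J\le1$.*

*Proof.* Iterating the identity $\delta_i(T_1T_2)=(\delta_iT_1)\,T_2|_{\{i\}}+T_1\,\delta_iT_2$ gives

$$
\delta_J(T_1T_2)=\sum_{J_1\subseteq J}(\delta_{J_1}T_1)\,(\delta_{J\setminus J_1}T_2)|_{J_1}.
$$

The second factor in each term does not depend on $F_{J_1}$. Apply the term to a vector and sum the squared norms, first over $F_{J_1}$ and then over $F_{J\setminus J_1}$. Minkowski's inequality then gives (i).

For (ii), apply the product formula to $\delta_J(T^{-1}T)=0$ and solve for the term with $J_1=J$:

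$$
\delta_JT^{-1}=-\sum_{J_1\subsetneq J}(\delta_{J_1}T^{-1})\,(\delta_{J\setminus J_1}T)|_{J_1}\;T^{-1}|_J.
$$

The last factor does not depend on $F_J$, so the same summation applies.

For (iii), the case $J=\emptyset$ is clear. Otherwise use $E_S=I-\prod_{i\in J_0}(I-E_{F_i})$. The matrix $\delta_JE_S$ is zero or, up to sign, a coordinate projection supported on $\bigcap_{i\in J}F_i$. These intersections are disjoint as $F_J$ varies. ∎

**Lemma F.2.** *Let $\{N^\alpha\}$ be finitely many symmetric $n\times n$ matrices with $\sum_\alpha(N^\alpha)^2\preceq I$, and let $\rho\in(0,1)$. There is a split with at most $85m\rho^{-4}$ folds such that $\|E_F\operatorname{off}(N^\alpha)E_F\|\le\rho$ for all $\alpha$ and all folds $F$.*

*Proof.* We use the following result (Brändén, 2018, Theorems 1.3 and 1.4). If $A_i$ are positive semidefinite matrices of any rank with $\sum_iA_i\preceq I$ and $\operatorname{tr}A_i\le\beta$, then for each integer $K\ge2$ the indices can be partitioned into $K$ sets $F$ with

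$$
\Big\|\sum_{i\in F}A_i\Big\|\le\big(K^{-1/2}+\beta^{1/2}\big)^2. \tag{F.1}
$$

The result is stated there for $\sum_iA_i=I$. The form above follows by adding further matrices of small trace.

We begin with a local optimization argument of the kind used by Berman, Halpern, Kaftal and Weiss (1988). The weights $w_{gh}=\sum_\alpha\|N^\alpha_{gh}\|_F^2$ are symmetric and satisfy $\sum_hw_{gh}\le m$. Assign the clusters to $K_1=\lceil4m/\rho^2\rceil$ classes so as to minimize the total weight of pairs of distinct clusters in the same class. Moving one cluster cannot lower this total. Hence every cluster $g$ in a class $S$ satisfies

$$
\sum_{h\in S\setminus\{g\}}w_{gh}\le m/K_1\le\rho^2/4.
$$

Fix a class $S$ and let $T^\alpha=E_S\operatorname{off}(N^\alpha)E_S$, so that $\|T^\alpha\|\le2$. For $g\in S$, define the direct sum

$$
A_g=\tfrac14\bigoplus_\alpha T^\alpha E_gT^\alpha.
$$

Then $\sum_{g\in S}A_g\preceq I$ and $\operatorname{tr}A_g\le\rho^2/16$. By (F.1) with $K=\lceil16/\rho^2\rceil$, the class can be divided into $K$ folds $F$ with $\|\sum_{g\in F}A_g\|\le\rho^2/4$. This says that $\|E_FT^\alpha\|\le\rho$ for all $\alpha$. The total number of folds is at most $K_1K\le85m\rho^{-4}$. ∎

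**Lemma F.3.** *Suppose each of $T_1,\dots,T_G$ is a finite sum of square integrable functions of at most four clusters, and $T_l$ has mean zero given all clusters other than $l$. Then $\mathbb E(\sum_lT_l)^2\le4\sum_l\mathbb ET_l^2$.*

*Proof.* In the Hoeffding decomposition $T_l=\sum_ST_{l,S}$, only sets with $l\in S$ and $|S|\le4$ occur. Components indexed by different sets are orthogonal. Therefore

$$
\mathbb E\Big(\sum_lT_l\Big)^2=\sum_S\mathbb E\Big(\sum_{l\in S}T_{l,S}\Big)^2\le4\sum_{l,S}\mathbb ET_{l,S}^2=4\sum_l\mathbb ET_l^2.\qquad∎
$$

**Lemma F.4.** *In the notation of Appendix D, suppose the pairs $(\tilde Z_h,\check Z_h)$ are independent across $h$. Suppose also that both members have mean $\bar Z_h$ and lie within distance $2z_h$ of it. Then*

$$
\sum_g\sup_{\|v\|\le1}\mathbb E\big[\|(Q\tilde Z)_g\|^2(v'(Q\check Z)_g)^2\big]\lesssim\mathcal B.
$$

*Proof.* Fix $g$ and $v$. Let $y_h=Q_{gh}(\tilde Z_h-\bar Z_h)$ and $\alpha_h=v'Q_{gh}(\check Z_h-\bar Z_h)$. These pairs are centered and independent across $h$, with $|\alpha_h|\le2z_h$ and $\sum_h\mathbb E\alpha_h^2\lesssim m\sum_h\|Q_{hg}v\|^2\le m$. Expanding the product and using the Cauchy–Schwarz inequality gives

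$$
\mathbb E\Big[\Big\|\sum_hy_h\Big\|^2\Big(\sum_h\alpha_h\Big)^2\Big]\le\sum_h\mathbb E\big[\|y_h\|^2\alpha_h^2\big]+3\sum_h\mathbb E\|y_h\|^2\sum_h\mathbb E\alpha_h^2.
$$

Now $(Q\tilde Z)_g=H_g+\sum_hy_h$ and $v'(Q\check Z)_g=v'H_g+\sum_h\alpha_h$, with $(v'H_g)^2\le\zeta_n$. The $g$th expectation in the lemma is therefore

$$
\lesssim(m+\zeta_n)\Big(\|H_g\|^2+\sum_h\mathbb E\|y_h\|^2\Big)+\sum_h\mathbb E\big[\|y_h\|^2z_h^2\big].
$$

This bound does not depend on $v$. Summing over $g$ and applying (D.1) proves the lemma. ∎
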